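# Hardness of Weighted Model Integration: One Reduction and One Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) expresses probabilistic inference under logical and arithmetic constraints as an integration problem. Zeng, Morettin, Yan, Vergari and Van den Broeck showed that, with constants written in binary, exact WMI is #P-hard on trees of linear diameter and on graphs of treewidth two and logarithmic diameter. Their proof uses two reductions, each analyzed by an iterated integral and an induction. We derive both theorems from a single unweighted formula. A linear map of determinant one turns its set of models into disjoint unit cubes, one for each solution of a subset sum instance. The same formula gives hardness at logarithmic diameter for every fixed treewidth $t\ge 2$.

## 1 Introduction

Consider a delivery robot that visits a sequence of stations, each of which may or may not hold it up. Every arrival time is constrained only by the previous one, so the dependency structure is a chain. We would like to know the probability that the robot finishes within a given time window. Weighted model integration (WMI) [1] is a natural language for such a query, and experience with discrete graphical models suggests that a chain should be easy.

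Zeng et al. [12] proved that it is not. When the constants in the constraints are written in binary, exact WMI is #P-hard on chains. It is also #P-hard on graphs of logarithmic diameter as soon as the treewidth is two. The only proofs we know are those in [12] and its precursor [14]. They treat the two cases by separate constructions and six auxiliary claims, which evaluate nested integrals and track how intervals widen along the graph.

In this paper we give one short proof of both results. We keep their idea of accumulating a subset sum along a tree, but we measure volume in the coordinates given by the *increments* of the sum. In these coordinates the models form a union of unit cubes, so no integral has to be evaluated and no interval has to be propagated. The shape of the tree also plays no role in the volume. We may therefore take a $t$-ary tree, where $t=1$ gives the first theorem and $t=2$ the second.

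Section 2 fixes the notation, and Section 3 states the results. Section 4 contains the complete proof, which Section 5 compares with earlier work.

## 2 Background

**Notation.** We write $X_i$ for a real variable and $x_i$ for its value, and we set $[n]=\{0,\dots,n-1\}$. All constants are rational and written in binary.

**Formulas and primal graphs.** An SMT formula $\Delta$ over linear real arithmetic is a conjunction of clauses, each a disjunction of linear inequalities. Its *primal graph* $\mathcal G_\Delta$ has the variables as vertices, and two variables are adjacent when they share a clause.

A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree. Every vertex and every edge must lie in some bag, and the bags containing a given vertex must form a subtree. The *treewidth* is the least possible size of the largest bag, minus one. A graph containing a clique on $t+1$ vertices has treewidth at least $t$.

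**Weighted model integration.** Let $\mathcal W=\{w_\ell\}_{\ell\in\mathcal L}$ assign weight functions to a set $\mathcal L$ of literals. As in [12, 13], all other literals have weight one. Then

$$\mathsf{WMI}(\Delta,\mathcal W)=\int_{\boldsymbol x\models\Delta}\ \prod_{\ell\in\mathcal L:\ \boldsymbol x\models\ell}w_\ell(\boldsymbol x)\,d\boldsymbol x .$$

For $\mathcal W=\emptyset$ this is the volume of the set of models, denoted $\mathsf{MI}(\Delta)$.

**Counting subset sums.** In #SUBSETSUM we are given positive integers $s_0,\dots,s_{n-1}$ and $L$ in binary. Writing $s(I)=\sum_{i\in I}s_i$, we must compute

$$N=\bigl|\{I\subseteq[n]: s(I)=L\}\bigr| .$$

This problem is #P-hard, and it is also the starting point of [12]. Appendix B.1 recalls the standard derivation from Valiant's theorem.

## 3 On the hardness of WMI, revisited

We use the problem classes of [12].

**Definition 3.1** (Problem class). For a family $\mathbf\Omega$ of weight functions, $\mathcal{WMI}(\mathbf\Omega,\delta,t)$ consists of the WMI problems on $n$ real variables whose weights come from $\mathbf\Omega$ and whose primal graph has diameter $\Theta(\delta(n))$ and treewidth $t$.

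In [12], $\mathbf\Omega$ is assumed to satisfy the *tractable weight conditions*: closure under products and definite integration, together with efficient symbolic integration. Our instances, like theirs, use only the default weight one. They therefore belong to the stated classes for every $\mathbf\Omega$, and these conditions are not needed.

We start with trees.

**Theorem 3.2** ([12, Theorem 3.3]). *For every $\mathbf\Omega$, inference in $\mathcal{WMI}(\mathbf\Omega,n,1)$ is #P-hard, even when the primal graph is a path.*

*Sketch of proof.* Accumulate a subset sum along a path. In the coordinates given by the increments, each solution contributes one unit cube. The complete proof is the case $t=1$ of Section 4. $\square$

Next we consider logarithmic diameter. The case $t=2$ below is [12, Theorem 3.4].

**Theorem 3.3.** *For every $\mathbf\Omega$ and every fixed $t\ge2$, inference in $\mathcal{WMI}(\mathbf\Omega,\log n,t)$ is #P-hard.*

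*Sketch of proof.* Replace the path by a balanced $t$-ary tree. The cubes stay the same. The complete proof is the case $t\ge2$ of Section 4. $\square$

Since deciding whether $N>0$ is NP-hard, Theorem 3.3 has the following consequence.

**Corollary 3.4.** *Suppose $\mathrm P\ne\mathrm{NP}$ and fix $t\ge1$. If $\mathcal{WMI}(\mathbf\Omega,\log n,t)$ admits exact inference in polynomial time, then $t=1$.*

This is the necessity direction of [12, Corollary 3.5]. The sufficiency direction is an algorithmic statement that [12] takes from the separate paper [13]. We neither use nor reprove it.

## 4 Shear, split and then count

Fix $t\ge1$ and an instance of #SUBSETSUM. We may assume $n>t$, because appending items of value $L+1$ does not change $N$.

### 4.1 The formula

Let $T$ be the balanced $t$-ary tree on $[n]$ with root $0$, in which the children of node $i$ are

$$\mathsf{ch}(i)=\{ti+1,\dots,ti+t\}\cap[n].$$

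Take one real variable $X_i$ per node, and let $Y_i$ abbreviate the linear expression

$$Y_i=X_i-\sum_{j\in\mathsf{ch}(i)}X_j .$$

Our formula, in the variables $X_0,\dots,X_{n-1}$, is

$$\Delta_t=(X_0>nL)\wedge(X_0<nL+n)\wedge\bigwedge_{i\in[n]}\Bigl[(Y_i>0)\wedge(Y_i<ns_i+1)\wedge(Y_i<1\ \vee\ Y_i>ns_i)\Bigr].$$

It is in conjunctive normal form, has $3n+2$ clauses, and can be written down in polynomial time. The three clauses indexed by $i$ say that $Y_i\in(0,1)\cup(ns_i,\,ns_i+1)$. These two intervals are disjoint, since $ns_i\ge1$.

### 4.2 Its volume

**Proposition 4.1.** $\mathsf{MI}(\Delta_t)=N$.

*Proof.* **Shear.** Children have larger indices than their parents, so the linear map $\boldsymbol x\mapsto\boldsymbol y$ is triangular with ones on the diagonal. It is therefore a volume-preserving bijection of $\mathbb R^n$. Every node except the root has exactly one parent, so $\sum_i y_i=x_0$. Hence $\mathsf{MI}(\Delta_t)$ is the volume of the intersection of

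$$P=\prod_{i\in[n]}\bigl((0,1)\cup(ns_i,\,ns_i+1)\bigr)\qquad\text{with the slab}\qquad nL<\sum_i y_i<nL+n .$$

**Split.** The set $P$ is a disjoint union of unit cubes $C_I$, one for each $I\subseteq[n]$, where $C_I$ uses the second interval exactly in the coordinates $i\in I$. On $C_I$ we have

$$n\,s(I)<\sum_i y_i<n\,s(I)+n .$$

**Count.** The intervals $(nk,\,nk+n)$, for integers $k$, are pairwise disjoint. So $C_I$ lies inside the slab if $s(I)=L$ and misses it otherwise. The intersection thus consists of exactly $N$ disjoint unit cubes. $\square$

### 4.3 Its primal graph

**Proposition 4.2.** *The primal graph of $\Delta_t$ has treewidth $t$. It is a path on $n$ vertices if $t=1$, and it has diameter $\Theta(\log n)$ for each fixed $t\ge2$.*

*Proof.* The graph is the union of the cliques on the sets $K_i=\{i\}\cup\mathsf{ch}(i)$. For $t=1$ it is a path.

Place the bag $K_i$ at node $i$ of $T$. A vertex lies only in its own bag and in that of its parent, so this is a tree decomposition of width at most $t$. Since $K_0$ is a clique on $t+1$ vertices, the treewidth is exactly $t$.

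For $t\ge2$, every level of $T$ but the last is full, so $T$ has height $h=\Theta(\log n)$. The primal graph contains $T$, so its diameter is at most $2h$. Each edge changes the depth by at most one, so the diameter is at least $h$. $\square$

Propositions 4.1 and 4.2 reduce #SUBSETSUM in polynomial time to $\mathcal{WMI}(\mathbf\Omega,n,1)$ when $t=1$, and to $\mathcal{WMI}(\mathbf\Omega,\log n,t)$ when $t\ge2$. **This proves Theorems 3.2 and 3.3.**

The same argument covers normalized queries. Without its first two clauses, $\Delta_t$ has volume $2^n$. Under the uniform distribution on the models of that formula, the univariate event $nL<X_0<nL+n$ has probability $N/2^n$.

## 5 Related Work

The closest work is that of Zeng et al. [12, 14]. We take from it the reduction from #SUBSETSUM, the partial sums along a chain or a binary tree, and the use of short intervals in place of exact values. Indeed, $\Delta_1$ is their chain formula together with its query, after rescaling, translating, reindexing and conversion to clauses. Our contribution is the analysis, and the single construction that it allows:

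| | Zeng et al. [12, Appendix B] | This paper |
|---|---|---|
| Constructions | a chain, and a separate tree on $2n-1$ variables | one formula on $n$ variables |
| Volume of a piece | two iterated integrals | a unit cube |
| Range of the total | two inductions on interval widths | $\sum_i y_i=x_0$ |
| Recovering $N$ | multiply by $n^n$ or $(2n)^{2n-1}$ | the volume equals $N$ |

Partial sums also underlie hardness results for decision problems over the reals. Cifuentes and Parrilo [2, Example 1.1] encode subset sum by quadratic equations on a path. Dabrowski et al. [3, Theorem 31] encode it by disjunctive difference constraints on a cycle. In both cases the solution set has volume zero, so the encoding does not directly give a result about WMI.

Our geometric tools are classical. Passing from coordinates to their differences without changing volume appears, for instance, in Stanley's argument on slices of the cube [9]. Representing each solution of a counting problem by a cube is a familiar device, used for example by Gaubert and MacCaig [6, Theorem 8.1]. Dyer and Frieze [4] proved that computing the volume of a cube cut by a halfspace is #P-hard. We do not rely on their theorem: our slab never cuts a cube, and the only hardness result we import concerns a discrete counting problem.

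On the algorithmic side, SMI [11] and MP-WMI [13] perform exact inference on tree-shaped problems. For diameter $d$ and at most $c$ as the size of each factor's subformula, [13, Proposition 24] bounds the number of message pieces by $O((4nc)^{2d+2})$. That bound is polynomial for constant $d$ and quasi-polynomial for logarithmic $d$.

## 6 Conclusions

Both hardness theorems of [12] follow from counting the unit cubes in one slab. A change of variables of determinant one spreads the slab constraint over a tree without affecting the volume. The arity of that tree then determines the treewidth and the diameter.

## Broader Impact

This paper simplifies the proof of known limits on exact inference. It involves no data or deployed system, and we expect its main use to be in teaching and in adapting the reduction to related problems.

## A Examples

**Example A.1** (One instance, two graphs). Let $(s_0,s_1,s_2)=(1,2,3)$ and $L=3$.

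- For $t=1$ we have $(Y_0,Y_1,Y_2)=(X_0-X_1,\ X_1-X_2,\ X_2)$, and the primal graph is a path.
- For $t=2$ we have $(Y_0,Y_1,Y_2)=(X_0-X_1-X_2,\ X_1,\ X_2)$, and the primal graph is a triangle.

In both cases the slab is $9<y_0+y_1+y_2<12$. It contains the cubes $(3,4)\times(6,7)\times(0,1)$ and $(0,1)\times(0,1)\times(9,10)$ and misses the other six. The volume is $2$, corresponding to the solutions $1+2$ and $3$.

## B Supplementary proofs

### B.1 Hardness of #SUBSETSUM

Valiant [10] proved that counting the perfect matchings of a bipartite graph is #P-hard under polynomial-time Turing reductions. We apply the usual digit encoding [5, 7].

Given such a graph with vertex set $[v]$ and $m\ge1$ edges, put $b=m+1$. Give each edge $\{u,u'\}$ the value $b^u+b^{u'}$, and let $L=\sum_{u\in[v]}b^u$. These numbers have polynomially many bits. A set $F$ of edges has total value $\sum_u\deg_F(u)\,b^u$, and every degree is less than $b$. By uniqueness of base-$b$ expansions, this total equals $L$ exactly when every degree is one, that is, when $F$ is a perfect matching. $\square$

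### B.2 Treewidth two with bivariate clauses

Both $\Delta_2$ and the treewidth-two formula of [12] contain clauses with three variables. The following variant, which is not needed for Section 3, shows that two variables per clause suffice.

**Proposition B.1.** *Computing $\mathsf{MI}(\Delta)$ is #P-hard for formulas with at most two variables per clause whose primal graph has treewidth two and diameter $\lceil\log_2 n\rceil$. The same holds with diameter two.*

*Proof.* Pad the instance so that $n\ge4$, and choose $m$ with $3\le m\le n-1$. Every model of $\Delta_1$ satisfies $x_0>x_1>\dots>x_{n-1}$. Adding the clauses $X_j<X_0$ for $2\le j\le m$ therefore leaves the volume equal to $N$.

The new primal graph contains the triangle $\{0,1,2\}$. The bags $\{0,j,j+1\}$ for $1\le j\le n-2$, arranged in a path, form a tree decomposition in the sense of [8] and Section 2. So the treewidth is two.

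The vertices $0,\dots,m$ are pairwise within distance two, and the vertices $1$ and $m$ are not adjacent. The remaining $n-1-m$ vertices form a path attached at $m$. Hence the diameter is $n-m+1$. Take $m=n+1-\lceil\log_2 n\rceil$ for the first statement and $m=n-1$ for the second. $\square$
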